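# Learning random patterns in a perceptron needs only O(1) more bits per synapse than storing them

Claude

*Autonomous unpublished manuscript*

## Abstract

A synapse with finitely many states limits what a neuron can store, and may limit further what it can learn. We quantify both effects for a perceptron with non-negative weights and random binary patterns at a fixed coding level, in the limit of many inputs. With $L+1$ equally spaced states, we prove that the capacity falls short of its continuous value by an amount of exact order $\sqrt{\log L}/L$ for large $L$. With the best spacing the order is $1/L$. We then give a stochastic batch learning rule which attains both orders. It moves one synapse at a time to an adjacent state, keeps no hidden weights, and learns all patterns from any initial condition in $O(N^{3/2})$ expected updates, where $N$ is the number of inputs. Reaching a fraction $1-\varepsilon$ of the continuous capacity thus takes $\log_2(1/\varepsilon)+O(1)$ bits per synapse with the best spacing, for storage and for learning alike. The constants depend on the coding level and are not optimized.

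## I. Introduction

Neural systems store information in the strengths of their synapses, and experiments suggest that a synapse resolves only a few bits [1, 2]. Artificial networks can often be run at a similar precision, but they are usually trained on high-precision copies of their weights. For a device in which the synapse is the only persistent memory, there are therefore two questions. How many states are needed for a good configuration to exist? And how many are needed for the device to find one?

The perceptron is the standard setting for these questions. Its capacity $\alpha_\infty$ with continuous non-negative weights is classical [3–5], and replica predictions for discrete weights go back to Gutfreund and Stein [6]. Baldassi, Gerace, Lucibello, Saglietti and Zecchina [7] studied weights in $\{0,\dots,L\}$ with the replica method. For unbiased patterns they tentatively fitted the loss of capacity by a power $L^{-0.85}$. They also found dense regions of solutions up to a load $\alpha_U$ close to the capacity, interpreted $\alpha_U$ as the end of an algorithmically easy phase, and expected the two thresholds to merge for large $L$. On this basis they proposed that few bits suffice for learning.

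Rigorous work has concentrated on weights $\pm1$. The capacity $0.833$ predicted in [8] is now established, with computer assistance [9–11], and typical solutions are known to be isolated [12]. Efficient algorithms were first analyzed at small loads [13–15]. The strongest guarantee we know of reaches load $0.762$, using message passing, linear programming and spectral rounding of real vectors [16]. Stojnic [17] obtained capacity upper bounds for several discrete perceptrons by Gaussian comparison.

For many states, the closest result is due to Chandrasekaran and Vempala [18]. They showed that a random polytope with linearly many Gaussian facets contains an integer point once it contains a ball of large constant radius. They find the point by rounding a real solution, in the tradition of Spencer's theorem [19]. Such rounding is the natural route to lower bounds on the capacity. It operates on real-valued weights, however, and does not determine how much capacity must be lost.

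Less is known about learning inside the discrete space. The heuristic rule of [20] reaches linear loads with hidden synaptic states whose number grows with $N$. Senn and Fusi [21] proved convergence of a stochastic rule on binary synapses, for separable patterns encoded on sufficiently many inputs. Gradient descent with stochastic rounding minimizes a convex loss up to an error floor [22]. Such a floor still allows a positive fraction of the patterns to be misclassified.

In this work we answer both questions up to a bounded number of bits, for the model of [7] at any fixed coding level. We prove that every choice of $L+1$ non-negative states loses at least order $1/L$ of the capacity, and that equally spaced states lose at least order $\sqrt{\log L}/L$. We then construct a batch rule without hidden weights which, for large $L$, classifies *every* pattern correctly at loads matching both bounds up to constant factors in the loss. In particular, the ratio between the efficiently learnable load and the capacity tends to one as $L\to\infty$.

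Section II defines the model. Section III gives the bounds on the capacity, and Section IV the learning rule and its guarantees. Section V discusses the scope of the results. Complete proofs are in the Appendices.

## II. Model

A neuron has $N$ inputs and weights $W\in\mathcal L^N$, where the *alphabet* $\mathcal L=\{a_0<\dots<a_L\}$ is a subset of $[0,\infty)$ and $L\ge1$. It receives $M=\lceil\alpha N\rceil$ patterns $\xi^\mu\in\{0,1\}^N$ with desired outputs $\sigma^\mu\in\{0,1\}$. All entries and outputs are independent and equal $1$ with probability $f\in(0,1)$. With $y_\mu=2\sigma^\mu-1$ and a threshold $\theta$, the *stability* of pattern $\mu$ is

$$
s_\mu(W)=\frac{y_\mu}{\sqrt N}\Big(\sum_i W_i\xi_i^\mu-\theta N\Big).
$$

A configuration is a *solution* if all its stabilities are positive.

The alphabet is fixed while $N\to\infty$, and "with high probability" (w.h.p.) refers to this limit. The capacity $\alpha_c(\mathcal L)$ is the infimum of the loads $\alpha$ at which w.h.p. no pair $(W,\theta)$ gives a solution. The threshold may thus be adapted to the data.

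Let $Z$ be a standard Gaussian, and let $Y$ be independent of $Z$ and distributed as $y_\mu$. Writing $z_\pm=\max(\pm z,0)$, define

$$
\Gamma(b)=\mathbb E\,(Z+Yb)_-^2,\qquad P(b)=\mathbb P(Z+Yb<0),\qquad
\alpha_\infty=\frac1{2\min_b\Gamma(b)} .
$$

This is the known capacity for continuous non-negative weights [3–5]. We have $\alpha_\infty\ge1$, with equality at $f=1/2$.

Since $\Gamma''=2P\ge\min(f,1-f)$, the function $\Gamma$ is strongly convex and has a unique minimizer $b_*$. Gaussian integration by parts gives $\Gamma(b)=P(b)+b\,\Gamma'(b)/2$. Hence

$$
\alpha_\infty\Gamma(b_*)=\alpha_\infty P(b_*)=\tfrac12. \tag{1}
$$

Positive constants $c,C$ depend only on $f$ unless stated otherwise, and may change from line to line. The symbols $O(\cdot)$ and $o(\cdot)$ for $N\to\infty$ may depend on all fixed parameters. We write $|\cdot|$ for the Euclidean norm, and logarithms are natural.

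## III. Capacity with a finite number of states

**Theorem 1.** *For every alphabet of $L+1$ non-negative states,*

$$
\alpha_c(\mathcal L)\le\Big(1-\frac cL\Big)\alpha_\infty .
$$

*For equally spaced states,*

$$
\alpha_c(\{0,\dots,L\})\le\Big(1-\frac{c\sqrt{\log L}}L\Big)\alpha_\infty .
$$

The proof is in Appendix B, and its outline is as follows. At load $(1-\varepsilon)\alpha_\infty$ we show that *every* solution, normalized to unit mean square, has about $N/2$ weights of order $\varepsilon$. It also has about $N/2$ stabilities of order $\varepsilon$. By (1), the number of tight patterns matches the number of remaining weights at every coding level, as in the isostaticity of jamming [23].

The remaining weights can be chosen in about $L^{N/2}$ ways. For each choice, the tight patterns occur with probability about $\varepsilon^{N/2}$. A solution therefore requires $L\varepsilon\ge c$.

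The logarithm comes from the tail of the weight distribution. This distribution must be close to a rectified Gaussian, so the largest weight exceeds the typical one by a factor of at least $\sqrt{\log(1/\varepsilon)}$. An equally spaced alphabet spends most of its states on this tail.

The theorem rules out $L^{-1}$ as the rate for equally spaced states, and Corollary 4 below rules out every slower power. The logarithmic slope of $\sqrt{\log L}/L$ is $-1+1/(2\log L)$. It equals $-0.85$ near $L=28$, which is consistent with the fit in [7].

## IV. Learning without hidden weights

### A. The rule

We say that $\mathcal L$ has *scale* $\omega\ge2$ if $a_0=0$ and

$$
\omega\sqrt{2\log\omega}\le a_L\le2\omega\log\omega,\qquad
1\le a_{k+1}-a_k\le2\,(1+a_k/\omega)^2\quad(0\le k<L). \tag{2}
$$

For large $L$ there are two main examples.

- The equally spaced alphabet $\{0,\dots,L\}$ has scale $\omega=L/\sqrt{2\log L}$.
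- The *graded* alphabet $a_k=k\omega/(\omega-k)$ has scale $\omega=L+L/(2\sqrt{\log L})$. Indeed $a_L=2\omega\sqrt{\log L}$, and $a_{k+1}-a_k=(1+a_k/\omega)^2\,\frac{\omega-k}{\omega-k-1}$.

Fix the threshold at $\theta=f\omega/4$. One update from a configuration $W$ consists of three steps.

1. Give each pattern the weight $\lambda_\mu=(s_\mu(W)+u)^{-3}$. Here $u>-\min_\mu s_\mu(W)$ is the unique number for which $\sum_\mu\lambda_\mu=N$.

2. Compute at each synapse the field

$$
h_i=\frac1{\sqrt N}\sum_\mu\lambda_\mu y_\mu\xi_i^\mu-\frac1\omega e^{W_i/\omega}.
$$

3. Call $i$ *movable* if $h_i\ne0$ and $W_i$ has an adjacent state in the direction of $h_i$, and let $d_i$ be the distance to that state. Choose a movable synapse with probability proportional to $|h_i|/d_i$ and move it there. Stop if no synapse is movable.

The field is a Hebbian term, weighted toward the least stable patterns, plus a decay which depends only on the synapse's own state. In continuous time, each movable synapse simply jumps at rate $|h_i|/d_i$. The real numbers $u$, $\lambda_\mu$ and $h_i$ are recomputed from the whole training set at each update. Nothing but $W\in\mathcal L^N$ is carried from one update to the next.

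Two ingredients are borrowed. Random transitions whose mean follows a gradient are the principle behind stochastic synapses and stochastic rounding [21, 22]. Inverse-power weights with a normalizing shift come from regularization methods in sparsification and discrepancy theory [24, 25]. Potentials which diverge at zero stability have also been proposed, on non-rigorous grounds, for sampling in the binary perceptron [26].

### B. A convergence theorem

The classical perceptron theorem says that a real solution with a margin guarantees convergence. The following is a counterpart for discrete synapses. The inputs are random, but the outputs are arbitrary.

**Theorem 2.** *Fix $\bar\alpha\ge1$. There is a constant $\kappa_0=\kappa_0(f,\bar\alpha)$ with the following property. Let $\mathcal L$ have scale $\omega$, let $\theta=f\omega/4$, and let $M\le\bar\alpha N$. Then w.h.p. over the inputs, the following holds for all outputs and all $\kappa\in[0,\omega]$.*

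*Suppose that a real vector $W^*\in[0,a_L]^N$ satisfies*

$$
\sum_ie^{W_i^*/\omega}\le2N,\qquad \sum_\mu\big(\kappa+\kappa_0-s_\mu(W^*)\big)_+^2\le N. \tag{3}
$$

*Then, from every initial configuration, the rule reaches a configuration with $\min_\mu s_\mu>\kappa$ in at most $3a_LN^{3/2}$ updates in expectation.*

The price of discreteness is an additive loss $\kappa_0$ in the margin, independent of $N$ and $L$. The rule does not use $W^*$ or $\kappa$.

The proof, in Appendix C, finds one function which decreases in expectation at every configuration that lacks the margin. It is the sum of the squared distance to $W^*$, a barrier on the stabilities, and a penalty on large weights. The distance decreases when the errors are spread over many patterns. When they are concentrated on a few, the field must be large, and then the barrier decreases. This second mechanism removes the error floor.

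### C. Number of bits needed near capacity

**Theorem 3.** *There is $C=C(f)$ such that the following holds. Let $\mathcal L$ have scale $\omega$, let $\kappa\ge0$, and let*

$$
0<\alpha\le\Big(1-\frac{C(1+\kappa)}\omega\Big)\alpha_\infty .
$$

*Then w.h.p. over the random patterns and outputs, from every initial configuration, the rule reaches $\min_\mu s_\mu>\kappa$ in at most $3a_LN^{3/2}$ updates in expectation.*

The proof, in Appendix D, constructs a vector satisfying (3). Let $\alpha_R(\mathcal L)$ be the supremum of the loads at which the conclusion of Theorem 3 holds with $\kappa=0$. Clearly $\alpha_R\le\alpha_c$. Applying Theorems 1 and 3 to the two alphabets of Section IV A gives our main conclusion.

**Corollary 4.** *Fix $f\in(0,1)$. For all large $L$, the equally spaced alphabet satisfies*

$$
\frac{c\sqrt{\log L}}L\le1-\frac{\alpha_c}{\alpha_\infty}\le1-\frac{\alpha_R}{\alpha_\infty}\le\frac{C\sqrt{\log L}}L .
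$$

*The graded alphabet satisfies the same inequalities with $1/L$ in place of $\sqrt{\log L}/L$, and no non-negative alphabet has a loss of smaller order.*

*Consequently, as $\varepsilon\to0$, the least number of bits $\log_2(L+1)$ needed to reach load $(1-\varepsilon)\alpha_\infty$ is*

$$
\log_2\frac1\varepsilon+\frac12\log_2\log\frac1\varepsilon+O(1)\quad\text{(equal spacing)},\qquad
\log_2\frac1\varepsilon+O(1)\quad\text{(best spacing)}.
$$

*Both formulas hold for the existence of solutions and for learning them with the rule.*

## V. Conclusions

For random patterns in a perceptron, efficient learning on the discrete states themselves costs a bounded number of bits more than storage, however close to $\alpha_\infty$ the target load is. Each additional bit roughly halves the loss of capacity. For equally spaced states, any algorithmically hard phase has width $O(\sqrt{\log L}/L)$. This proves the algorithmic content of the expectation $\alpha_U/\alpha_c\to1$ in [7]. We make no claim about the replica definition of $\alpha_U$.

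The results have two main limits. The constants are not optimized, so they give no numerical guarantee at the one to five bits reported for real synapses. And the rule sums its field over all patterns before each move, so it does not cover plasticity after each single presentation. It would be interesting to determine the leading constants for storage and for efficient learning, and whether they differ.

## Appendix A: Gaussian comparison and universality

Put $v=\sqrt{f(1-f)}$ and $A_{\mu i}=(\xi_i^\mu-f)/(v\sqrt N)$. Let $G$ be an $M\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. For $M\le CN$, the operator norms of $A$ and $G$ are at most $C$ with probability $1-e^{-cN}$, and have bounded second moments [27, Theorem 4.4.5].

For $x\in\mathbb R^N$ and $b\in\mathbb R$, write $t_\mu(x,b)=y_\mu((Ax)_\mu+b)$. If $W=qx$ with $q>0$, then

$$
s_\mu(W)=vq\,t_\mu(x,b),\qquad b=\frac{f\sum_iW_i-\theta N}{vq\sqrt N}. \tag{A1}
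$$

We use Gordon's inequality in the following form [28–30].

**Gaussian comparison.** *Let $S\subset\mathbb R^N\times\mathbb R^d$ and $B\subset\mathbb R^M$ be compact, and let $Q$ be continuous on $S\times B$. Let $g\in\mathbb R^M$ and $g'\in\mathbb R^N$ be independent standard Gaussian vectors. Define*

$$
\Phi=\min_{(x,w)\in S}\max_{\nu\in B}\big\{\langle\nu,Gx\rangle+Q\big\},\qquad
\phi=\min_{(x,w)\in S}\max_{\nu\in B}\Big\{\frac{|x|\langle g,\nu\rangle-|\nu|\langle g',x\rangle}{\sqrt N}+Q\Big\}.
$$

*Then $\mathbb P(\Phi\le r)\le2\,\mathbb P(\phi\le r)$ for every $r$. If $S$ and $B$ are convex and $Q$ is convex-concave, then also $\mathbb P(\Phi\ge r)\le2\,\mathbb P(\phi\ge r)$.*

We apply this conditionally on the outputs. Multiplying the rows of $G$ by signs does not change its law.

The next lemma transfers Gaussian results to binary inputs. It is an instance of the Lindeberg method [31].

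**Lemma 5.** *Fix $T>0$ and a $C^3$ function $\ell\ge0$ with bounded second and third derivatives. Let $X\subset[-T,T]^{N+1}$ be nonempty and compact, and let $U$ be continuous on $X$. Both are deterministic and may depend on $N$. Put*

$$
m(A)=\min_{(x,b)\in X}\Big\{\sum_\mu\ell\big(t_\mu(x,b)\big)+U(x,b)\Big\},
$$

*and define $m(G)$ likewise. If $M=O(N)$, then $(m(A)-m(G))/N\to0$ in probability.*

*Proof.* Constants in this proof may depend on $T$, $\ell$ and the bound on $M/N$.

*Concentration.* Let $m^{(\mu)}$ be the minimum with the term $\mu$ deleted, attained at a point $(x,b)$ independent of pattern $\mu$. Then $0\le m-m^{(\mu)}\le\ell(t_\mu(x,b))$. The right side has bounded second moment, because $\ell(t)\le C(1+t^2)$. The Efron–Stein inequality gives $\operatorname{Var}m=O(N)$ for both matrices. It remains to compare the means.

*Smoothing.* Cut the cube into closed cells of side $\eta$. In each cell meeting $X$, keep one point of $X$ which minimizes $U$ there. This gives a set $X'$ with at most $e^{C_\eta N}$ points. Since $|\ell'(t)|\le C(1+|t|)$, restricting to $X'$ changes $m(A)$ by at most $C\eta N(1+\|A\|)^2$, and similarly for $G$. If $H$ denotes the objective, then

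$$
F_\beta=-\beta^{-1}\log\sum_{X'}e^{-\beta H}
$$

differs from its minimum over $X'$ by at most $C_\eta N/\beta$.

*Replacement.* Differentiating with respect to one entry $a=\sqrt NA_{\mu i}$ gives

$$
|\partial_a^3F_\beta|\le C_\beta N^{-3/2}\big(1+\langle|\ell'(t_\mu)|^3\rangle\big),
$$

where the brackets denote the Gibbs average. Since $\ell\ge0$, we have $(\ell')^2\le2\|\ell''\|_\infty\ell$. Let $\langle\cdot\rangle_\mu$ be the Gibbs average with the term $\mu$ deleted. The variables $\ell^{3/2}$ and $e^{-\beta\ell}$ are oppositely monotone functions of $\ell$, so they are negatively correlated. Therefore

$$
\langle\ell(t_\mu)^{3/2}\rangle\le\langle\ell(t_\mu)^{3/2}\rangle_\mu\le C\big(1+\langle|t_\mu|^3\rangle_\mu\big).
$$

The measure $\langle\cdot\rangle_\mu$ does not depend on row $\mu$. Averaging over the other entries of that row bounds the last expression by $C(1+|a|^3)$.

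Now replace the entries by Gaussians one at a time. The first two moments agree, so Taylor's formula bounds each change of $\mathbb EF_\beta$ by $C_\beta N^{-3/2}$. The total change is $O(\sqrt N)$. Let $N\to\infty$, then $\beta\to\infty$, then $\eta\to0$. ∎

We will use the function $\psi_\eta(t)=t_-^4/(\eta^2+t_-^2)$. It meets the conditions on $\ell$ and satisfies

$$
t_-^2-\eta^2\le\psi_\eta(t)\le t_-^2 . \tag{A2}
$$

## Appendix B: Proof of Theorem 1

Fix $\varepsilon\in(0,1/2]$ and take $\alpha=(1-\varepsilon)\alpha_\infty$.

### 1. Normalization

For fixed $W$ and fixed inputs, varying $\theta$ produces at most $M+1$ output vectors. Each is correct with probability at most $\max(f,1-f)^M$. A union bound shows that, for some $\eta=\eta(f,L)>0$, w.h.p. every solution has at least $\eta N$ nonzero weights.

For a solution, put $q=|W|/\sqrt N$ and $x=W/q$. Then $|x|^2=N$ and $x\in[0,T]^N$, where $T$ depends on $f$ and $\mathcal L$ but not on $N$.

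Define $b$ by (A1). Every pattern with $y_\mu b<0$ must have $|(Ax)_\mu|>|b|$. W.h.p. each output value occurs at least $cN$ times, while $|Ax|^2\le CN$. Hence $|b|\le b_0$ for a constant $b_0=b_0(f)$. We may assume $T\ge\max(1,b_0)$.

### 2. Every solution has many small weights and small stabilities

For $K\ge1$, $t\in\mathbb R$ and $z\ge0$, define

$$
J_K(t)=\log\Big(1+\frac{K\varepsilon^2}{\varepsilon^2+t^2}\Big),\qquad
j_K(z)=\log\max\big(1,\;K\min(z,1)^2\big).
$$

The function $J_K$ is even and $(1/\varepsilon)$-Lipschitz. We have

$$
\frac{\varepsilon^2}{\varepsilon^2+t^2}\ge\Big(1+\frac{|t|}\varepsilon\Big)^{-2}\ge\min(z,1)^2e^{-2z|t|/\varepsilon}.
$$

Together with $J_K\ge0$, this gives

$$
J_K(t)\ge j_K(z)-2z|t|/\varepsilon. \tag{B1}
$$

Also, since $\log z$ is integrable at zero, any random variable $\zeta$ with density at most $2$ satisfies

$$
\mathbb E\,j_K(\zeta_-)\ge\mathbb P(\zeta<0)\log K-C. \tag{B2}
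$$

Finally, let $\tau(a)=\mathbb E(\sqrt2Z-a)_+^2$.

The following proposition uses Gaussian comparison to constrain empirical distributions, as in [32]. It is essential that its constant does not depend on $\varepsilon$, $K$ or $T$.

**Proposition 6.** *Fix $K\ge1$. W.h.p., every $(x,b)\in[0,T]^N\times[-b_0,b_0]$ with $|x|^2=N$ and all $t_\mu(x,b)\ge0$ satisfies*

$$
\frac1N\sum_\mu J_{1/\varepsilon}\big(t_\mu(x,b)\big)+\frac1N\sum_iJ_K(x_i)\ \ge\ \frac12\log\frac K\varepsilon+\frac{\tau(\|x\|_\infty)}{4\varepsilon}-C. \tag{B3}
$$

*Proof.* Let $X$ be the set of pairs in $[0,T]^N\times[-b_0,b_0]$ with $|x|^2=N$. Set

$$
\ell=J_{1/\varepsilon}+\frac4{\varepsilon^2}\psi_{\varepsilon/2},\qquad
U(x)=\sum_iJ_K(x_i)-\frac{N\tau(\|x\|_\infty)}{4\varepsilon},\qquad
r=\frac12\log\frac K\varepsilon-C_1 .
$$

On $[0,\infty)$ we have $\ell=J_{1/\varepsilon}$. By Lemma 5, it suffices to show that $m(G)>rN$ w.h.p., for a large $C_1=C_1(f)$.

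Let $S$ be the compact set of triples $(x,b,t)\in X\times\mathbb R^M$ with

$$
|t|\le C\sqrt N,\qquad \sum_\mu\ell(t_\mu)+U(x)\le rN.
$$

If $m(G)\le rN$ and $\|G\|\le C$, then $S$ is nonempty and

$$
\min_S\max_{|\nu|=1}\sum_\mu\nu_\mu\big(y_\mu(Gx)_\mu+y_\mu b-t_\mu\big)=0.
$$

By Gaussian comparison, this has at most twice the probability that some point of $S$ satisfies

$$
|z-t|\le\langle g',x\rangle/\sqrt N,\qquad z_\mu=g_\mu+y_\mu b. \tag{B4}
$$

We show that w.h.p. no such point exists. The laws of large numbers below hold uniformly over the two bounded scalar parameters $b$ and $\|x\|_\infty$.

Since $|g'_+|^2=N/2+o(N)$, we have $\langle g',x\rangle\le N/\sqrt2+o(N)$, and

$$
2\sqrt2\,\langle g'_+,x\rangle=2N-|x-\sqrt2g'_+|^2+o(N)\le2N-N\tau(\|x\|_\infty)+o(N).
$$

Thus (B4) implies

$$
|z-t|^2\le\frac{\langle g',x\rangle}{\sqrt2}+o(N)\le\frac N2-\frac{N\tau(\|x\|_\infty)}4-\frac{\langle g'_-,x\rangle}{\sqrt2}+o(N). \tag{B5}
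$$

For real numbers $z$ and $t$,

$$
(z-t)^2\ge z_-^2+2z_-|t|-4z_-t_-,\qquad \frac{4t_-^2}{\varepsilon^2}-\frac{4z_-t_-}\varepsilon\ge-z_-^2 .
$$

With (A2) and (B1), these give the following bounds for each pattern and each synapse:

$$
\ell(t_\mu)+\frac{(z_\mu-t_\mu)^2}\varepsilon\ge j_{1/\varepsilon}\big((z_\mu)_-\big)+\Big(\frac1\varepsilon-1\Big)(z_\mu)_-^2-1,
$$

$$
J_K(x_i)+\frac{(g'_i)_-\,x_i}{\sqrt2\,\varepsilon}\ge j_K\Big(\frac{(g'_i)_-}{2\sqrt2}\Big).
$$

Sum these inequalities and use (B5), the law of large numbers and (B2). The result is

$$
\frac1N\Big(\sum_\mu\ell(t_\mu)+U(x)\Big)\ge\alpha P(b)\log\frac1\varepsilon+\frac{\alpha\Gamma(b)-\frac12}\varepsilon+\frac12\log K-C. \tag{B6}
$$

The function $P$ is Lipschitz and $\Gamma$ is strongly convex. So (1) gives

$$
\alpha P(b)\ge\frac{1-\varepsilon}2-C|b-b_*|,\qquad \alpha\Gamma(b)\ge\frac{1-\varepsilon}2+c(b-b_*)^2 .
$$

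Moreover,

$$
\frac{c(b-b_*)^2}\varepsilon-C|b-b_*|\log\frac1\varepsilon\ge-C\varepsilon\log^2\frac1\varepsilon\ge-C.
$$

The right side of (B6) is therefore at least $\frac12\log(K/\varepsilon)-C$. For large $C_1$ this contradicts the definition of $S$. ∎

### 3. Counting

Put

$$
q_1=\frac{a_L}{\sqrt{\log(1/\varepsilon)}},\qquad K=\max\Big(1,\sum_{a\in\mathcal L}e^{-a/q_1}\Big).
$$

We claim that w.h.p. there is no solution if $K\varepsilon\le c_0$, for a small constant $c_0=c_0(f)$. This condition implies $\varepsilon\le c_0$ and $K\le1/\varepsilon$.

*The norm of a solution.* The left side of (B3) is at most $C\log(1/\varepsilon)$. So every solution has $\tau(\|x\|_\infty)\le C\varepsilon\log(1/\varepsilon)$. The function $\tau$ is decreasing, and $\log\tau(a)\sim-a^2/4$ as $a\to\infty$. For small $c_0$ it follows that $\|x\|_\infty\ge\sqrt{\log(1/\varepsilon)}$, and hence $q\le q_1$.

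*Rounding.* Round each $x_i$, and $b$, down to a multiple of $\varepsilon$, obtaining $(\tilde x,\tilde b)$. On the event $\|A\|\le C$, the vector $(t_\mu)$ changes by at most $C\varepsilon N$ in $\ell_1$ norm. By (B3) and the Lipschitz bound on $J$,

$$
\sum_\mu J_{1/\varepsilon}\big((A\tilde x)_\mu+\tilde b\big)+\sum_iJ_K(\tilde x_i)\ge\frac N2\log\frac K\varepsilon-CN. \tag{B7}
$$

The rounded vector satisfies $N/4\le|\tilde x|^2\le N$, $\sum_i\tilde x_i\le N$ and $\|\tilde x\|_\infty\le T$. Its entries lie in the set $\mathcal L_q=\{\varepsilon\lfloor a/(q\varepsilon)\rfloor:a\in\mathcal L\}$.

*One candidate.* Fix a deterministic pair $(\tilde x,\tilde b)$ with these properties. A Gaussian of variance at least $1/4$ has density at most $1$. The function $e^{J_{1/\varepsilon}(t)}-1=\varepsilon/(\varepsilon^2+t^2)$ has integral $\pi$ and finite total variation. The Berry–Esseen theorem therefore gives, uniformly over candidates and for large $N$,

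$$
\mathbb E\exp J_{1/\varepsilon}\big((A\tilde x)_\mu+\tilde b\big)\le1+\pi+o(1)\le5.
$$

The rows are independent. By Markov's inequality, (B7) has probability at most

$$
e^{CN}(\varepsilon/K)^{N/2}\exp\sum_iJ_K(\tilde x_i).
$$

*All candidates.* For $q\le q_1$,

$$
\sum_{w\in\mathcal L_q}e^{-w+J_K(w)}\le e^{\varepsilon}K+K\sum_{k\ge0}\frac1{1+k^2}\le5K.
$$

Since $\sum_i\tilde x_i\le N$, the sum of $\exp\sum_iJ_K(\tilde x_i)$ over the candidates with a given $q$ is at most $(5eK)^N$. There are at most $(N+1)^{L+1}$ values of $q$ and $O(1)$ values of $\tilde b$. A solution thus exists with probability at most

$$
N^{O(1)}(CK\varepsilon)^{N/2}+o(1).
$$

This proves the claim.

For an arbitrary alphabet we have $K\le L+1$, so we may take $\varepsilon=c_0/(L+1)$.

For $\{0,\dots,L\}$ with $L\ge2$, take $\varepsilon=c\sqrt{\log L}/L$ with $c=c_0/3$. Then $\log(1/\varepsilon)\ge\frac12\log L$, and

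$$
K\le1+q_1\le1+\frac{\sqrt2\,L}{\sqrt{\log L}}.
$$

Hence $K\varepsilon\le c_0$. The case $L=1$ follows from the first bound. ∎

## Appendix C: Proof of Theorem 2

In this Appendix constants may depend on $f$ and $\bar\alpha$.

### 1. A property of the inputs

For $z\in\mathbb R^M$ define

$$
F(z)=\max\Big\{\langle z,Ap\rangle:\ p\in[0,2]^N,\ \sum_ip_i=N\Big\}.
$$

The only consequence of randomness that we need is the following estimate of Kashin type. A similar one is used in [16] to repair violated constraints by linear programming.

**Lemma 7.** *W.h.p., $F(z)\ge c\sqrt N\,|z|-C\|z\|_1$ for all $z\in\mathbb R^M$.*

*Proof.* By adding independent rows we may assume $M=\lfloor\bar\alpha N\rfloor$. On the event $\|A\|\le C$, the function $F$ is $C\sqrt N$-Lipschitz. It is also positively homogeneous.

Fix a unit vector $z$. The coordinates of $w=\sqrt NA^{\mathsf T}z$ are independent and identically distributed. They are centered, have variance one, and have subgaussian norm at most $C$. By Hölder's inequality and the fourth moment bound, $\mathbb E|w_1-w_2|\ge c$.

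Split the coordinates into pairs. In each pair put $p_i=2$ on the larger $w_i$ and $p_i=0$ on the other, and put $p_N=1$ if $N$ is odd. Then $\langle w,p\rangle$ is a sum of independent subgaussian variables, with mean $\lfloor N/2\rfloor\,\mathbb E|w_1-w_2|$. Hence $F(z)\ge2c_1\sqrt N$ with probability at least $1-e^{-c_2N}$.

Let $k=\lceil\eta N\rceil$. The unit vectors with at most $k$ nonzero entries have a net of any fixed small mesh with at most $(CM/k)^k$ points. For a small constant $\eta$, this is at most $e^{c_2N/2}$. A union bound and the Lipschitz property give, w.h.p., $F(z)\ge c_1\sqrt N|z|$ for all $z$ with at most $k$ nonzero entries.

For general $z$, let $z'$ keep the $k$ entries of largest modulus. Then $|z-z'|\le\|z\|_1/\sqrt k$, and

$$
F(z)\ge c_1\sqrt N|z'|-C\sqrt N|z-z'|\ge c_1\sqrt N|z|-C\|z\|_1 .\qquad∎
$$

The rest of the proof assumes only the conclusion of this lemma.

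### 2. The Lyapunov function

Define

$$
\Psi(W)=\min_{u>-\min_\mu s_\mu(W)}\Big\{Nu+\frac12\sum_\mu\big(s_\mu(W)+u\big)^{-2}\Big\},\qquad R(W)=\sum_ie^{W_i/\omega},
$$

$$
V(W)=\Psi(W)+R(W)+\tfrac12|W-W^*|^2 .
$$

The minimizing $u$ is the one used by the rule.

Fix $W\in\mathcal L^N$ with $\min_\mu s_\mu(W)\le\kappa$, so that $u>-\kappa$. Let $\bar h_i=h_i$ for movable synapses and $\bar h_i=0$ otherwise. Put

$$
\gamma=\frac{|\bar h|}{\sqrt N},\qquad\Lambda=\frac{|\lambda|}{\sqrt N},\qquad\rho=\Big(\frac1N\sum_i(1+W_i/\omega)^4\Big)^{1/4}\ge1.
$$

Let $W^{(i)}$ be the result of moving synapse $i$. We will bound the drift

$$
\mathcal D=\sum_{i\text{ movable}}\frac{|h_i|}{d_i}\big(V(W^{(i)})-V(W)\big).
$$

### 3. The effect of one move

Since $\lambda_\mu\le N$, we have $s_\mu+u\ge N^{-1/3}$. A move changes each stability by at most $d_i/\sqrt N\le a_L/\sqrt N$. For large $N$ this is at most $(s_\mu+u)/2$.

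For $x>0$ and $|\delta|\le x/2$, Taylor's formula gives

$$
\tfrac12(x+\delta)^{-2}\le\tfrac12x^{-2}-x^{-3}\delta+24x^{-4}\delta^2 .
$$

We bound $\Psi(W^{(i)})$ from above by keeping $u$ unchanged. By Hölder's inequality and $\sum_\mu\lambda_\mu=N$, the second-order term is at most

$$
\frac{24d_i^2}N\sum_\mu\lambda_\mu^{4/3}\le24\,d_i^2\Lambda^{2/3}.
$$

By (2), the second derivative of $e^{w/\omega}$ is at most $1$ on $[0,a_L]$. So $R$ and the distance term each contribute at most $d_i^2/2$ at second order. The first-order terms of $\Psi$ and $R$ add up to $-|h_i|d_i$. Thus

$$
V(W^{(i)})-V(W)\le-|h_i|d_i+\operatorname{sign}(h_i)\,d_i\,(W_i-W_i^*)+d_i^2\big(1+24\Lambda^{2/3}\big).
$$

Condition (2) also gives $d_i\le2(1+W_i/\omega)^2$ for moves in either direction. Hence $\sum_{i\text{ movable}}|h_i|d_i\le2N\gamma\rho^2$, and

$$
\mathcal D\le-N\gamma^2-\langle\bar h,W^*-W\rangle+2N\gamma\rho^2\big(1+24\Lambda^{2/3}\big). \tag{C1}
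$$

### 4. The field points toward better real configurations

Let $W^\circ\in[0,a_L]^N$. If $i$ is not movable, then $h_i(W_i^\circ-W_i)\le0$. The stabilities are affine and $R$ is convex, so

$$
\langle\bar h,W^\circ-W\rangle\ge\langle h,W^\circ-W\rangle\ge\langle\lambda,s(W^\circ)-s(W)\rangle+R(W)-R(W^\circ).
$$

Moreover,

$$
\langle\lambda,s(W)\rangle=\sum_\mu\lambda_\mu^{2/3}-uN\le(\bar\alpha^{1/3}+\kappa)N.
$$

Whenever $R(W^\circ)\le2N$, we conclude that

$$
\langle\bar h,W^\circ-W\rangle\ge\langle\lambda,s(W^\circ)\rangle+R(W)-(\kappa+C)N. \tag{C2}
$$

We use this inequality twice.

First take $W^\circ=\omega p/4$, where $p$ attains $F(z)$ for $z_\mu=y_\mu\lambda_\mu$. Its entries are at most $\omega/2\le a_L$, so $R(W^\circ)\le2N$. Because $\theta=f\omega/4$ and $\sum_ip_i=N$, we have $\langle\lambda,s(W^\circ)\rangle=v\omega F(z)/4$.

Also $|W^\circ-W|\le2\omega\rho\sqrt N$, so the left side of (C2) is at most $2\omega\rho\gamma N$. Since $\kappa\le\omega$, we obtain $F(z)\le CN(1+\rho\gamma)$. Lemma 7 and $\|z\|_1=N$ now give

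$$
\Lambda\le C(1+\rho\gamma). \tag{C3}
$$

Thus the pattern weights can concentrate only if the field or the synaptic weights are large.

Next take $W^\circ=W^*$. By (3) and the Cauchy–Schwarz inequality, $\langle\lambda,s(W^*)\rangle\ge(\kappa+\kappa_0-\Lambda)N$. Hence

$$
\langle\bar h,W^*-W\rangle\ge(\kappa_0-\Lambda-C)N+R(W). \tag{C4}
$$

### 5. Negative drift

Insert (C3) and (C4) into (C1) and apply Young's inequality:

$$
\frac{\mathcal D}N\le-\gamma^2-\kappa_0-\frac{R(W)}N+C\big(1+\rho^2\gamma+\rho^{8/3}\gamma^{5/3}\big)
\le-\frac{\gamma^2}2-\kappa_0-\frac{R(W)}N+C\rho^{16}.
$$

Jensen's inequality gives

$$
\rho^{20}\le\frac1N\sum_i(1+W_i/\omega)^{20}\le\frac{C\,R(W)}N.
$$

So $C\rho^{16}-R(W)/N$ is bounded above by a constant $C_2$. With $\kappa_0=C_2+\frac12$, we get

$$
\mathcal D\le-\tfrac12N(1+\gamma^2).
$$

In particular $\mathcal D<0$, so some synapse is movable. Since $d_i\ge1$, the total rate satisfies

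$$
\sum_{i\text{ movable}}\frac{|h_i|}{d_i}\le N\gamma\le\tfrac12N(1+\gamma^2).
$$

Each update therefore lowers $V$ by at least $1$ in conditional expectation, until all stabilities exceed $\kappa$. By optional stopping, the expected number of updates is at most $\max V-\min V$ over $\mathcal L^N$.

Finally, $|s_\mu|\le a_L\sqrt N$, and

$$
0\le\Psi+N\min_\mu s_\mu\le N+M/2,
$$

where the upper bound follows by choosing $u=1-\min_\mu s_\mu$. The other two terms of $V$ are $O(N)$. Hence

$$
\max V-\min V\le2a_LN^{3/2}+O(N)\le3a_LN^{3/2}
$$

for large $N$. ∎

*Remark.* Any single move changes $V$ by $O(\sqrt N)$. Errors of at most $1/N$ in the rates thus change $\mathcal D$ by $O(\sqrt N)$ and the total rate by $O(1)$. They at most doubles the bound on the expected time. The rule therefore also runs in expected polynomial time with finite-precision arithmetic.

## Appendix D: Proof of Theorem 3

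Let $\kappa_0$ be the constant of Theorem 2 for $\bar\alpha=\alpha_\infty$. Put $\varepsilon=C(1+\kappa)/\omega$, with $C\ge4$ to be chosen. The hypothesis on $\alpha$ implies $\varepsilon<1$. Hence $\omega>4$ and $\kappa<\omega$, and also $\varepsilon\ge4/\omega$. It suffices to find, w.h.p., a vector satisfying (3).

Set

$$
T=\sqrt{2\log\omega},\qquad \varrho^2=\mathbb E\min(Z_+,T)^2\le\tfrac12,\qquad b=\varrho\,b_*,\qquad \delta=\frac\varepsilon{10\sqrt{\alpha_\infty}},
$$

and consider the compact convex set

$$
X=\Big\{x\in[0,T]^N:\ \sum_ix_i\ge\frac N3,\ \ \sum_ie^{x_i}\le2N\Big\}.
$$

*Gaussian inputs.* Consider

$$
\Phi=\min_{x\in X}\ \max_{\nu\ge0,\ |\nu|\le1}\ \sum_\mu\nu_\mu\big(\delta-y_\mu b-y_\mu(Gx)_\mu\big).
$$

This is the smallest Euclidean norm of the violations of the margin $\delta$. For every $x\in X$, the comparison value satisfies

$$
\phi\le\bigg(\Big|\Big(\delta-by-\frac{|x|}{\sqrt N}\,g\Big)_+\Big|-\frac{\langle g',x\rangle}{\sqrt N}\bigg)_+ .
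$$

Choose $x_i=\min((g_i')_+,T)$. This vector lies in $X$ w.h.p., because $\mathbb E\min(Z_+,T)>1/3$ for $\omega\ge4$, and $\mathbb Ee^{Z_+}<2$. By the law of large numbers and integration by parts,

$$
\frac{\langle g',x\rangle}N\to\mathbb P(0<Z<T)\ge\frac12-\frac1{2\omega}.
$$

The first norm in the bound on $\phi$, divided by $\sqrt N$, converges to a limit which is at most

$$
\sqrt\alpha\,\delta+\varrho\sqrt{\alpha\Gamma(b_*)}\le\frac\varepsilon{10}+\frac{\sqrt{1-\varepsilon}}2\le\frac12-\frac{3\varepsilon}{20}<\frac12-\frac1{2\omega}.
$$

So $\phi=0$ w.h.p. The convex case of Gaussian comparison gives $\Phi<1$ w.h.p.

*Binary inputs.* Apply Lemma 5 on $X\times\{b\}$ with $U=0$, $\ell(t)=\psi_\eta(t-\delta)$ and $\eta^2=1/(2\alpha_\infty\omega^2)$. By (A2), w.h.p. some $x\in X$ satisfies

$$
\sum_\mu\big(\delta-t_\mu(x,b)\big)_+^2\le\eta^2M+o(N)\le\frac N{\omega^2}. \tag{D1}
$$

*Matching the threshold.* Put $W^*=qx$, with

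$$
q=\frac{N\omega/4}{\sum_ix_i-vb\sqrt N/f}.
$$

By Jensen's inequality, $N/3\le\sum_ix_i\le N\log2$. Hence $\omega/3\le q\le\omega$ for large $N$. It follows that $0\le W_i^*\le\omega T\le a_L$, and

$$
\sum_ie^{W_i^*/\omega}\le\sum_ie^{x_i}\le2N.
$$

The choice of $q$ makes (A1) hold with $\theta=f\omega/4$, so $s_\mu(W^*)=vq\,t_\mu(x,b)$. Then (D1) gives

$$
\sum_\mu\big(vq\delta-s_\mu(W^*)\big)_+^2\le N,\qquad vq\delta\ge\frac{v\,C(1+\kappa)}{30\sqrt{\alpha_\infty}}.
$$

For a large enough $C=C(f)$, the last quantity is at least $\kappa+\kappa_0$. Thus (3) holds, and Theorem 2 completes the proof. ∎
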